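# The critical residual tolerance of an inexact interior-point method for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how loosely the feasibility equations may be solved in the inexact infeasible interior-point method of Harju and Hansson, used with Nesterov–Todd scaling. Their residual tolerance is proportional to the complementary slackness $\nu$. We replace it by a rational power $\nu^p$, $0<p\le 1$. For primal and dual strictly feasible problems with nontrivial data, and for small initial $\nu$, we determine the worst-case number of iterations up to a problem-dependent constant factor. Convergence is linear for all admissible errors if and only if the tolerance is at most of the order of $\nu$ divided by the diameter of the $\nu$-optimal set. The critical tolerance is $\sqrt\nu$ if the solution is unique and strictly complementary, and $\nu$ if it is not unique.

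**Keywords:** semidefinite programming; interior-point methods; inexact search directions; lower bounds.

---

Harju and Hansson [9] study an infeasible interior-point method whose search directions have a residual proportional to the complementary slackness $\nu$. They show that limit points are optimal, but give no rate. Errors of order $\nu$ or smaller in the feasibility equations are also what is allowed in [7] for linear programming and in [3, 14, 17] for semidefinite programming. A similar rule is used in practice [10]. The tolerance decides how long an iterative solver must run, so one may ask whether the order $\nu$ is needed, and what is lost by stopping earlier.

This report answers both questions for each individual problem. Suppose that Assumptions 1.1 and 1.2 below hold, that the scaling is Nesterov–Todd, and that the initial $\nu$ is small. With tolerance $\nu^p$ in both feasibility equations, and with the complementarity equation solved exactly, the outcome is as follows.

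| Primal-dual solution | Linear convergence for all errors iff | Otherwise, worst-case iterations to reach $\nu<\tau$ |
|---|---|---|
| unique and strictly complementary | $p\ge 1/2$ | $\Theta(\tau^{-(1-2p)})$ |
| not unique | $p=1$ | $\Theta(\tau^{-2(1-p)})$ |
| general, $\mu$-optimal set of diameter $\Theta(\mu^q)$ | $p\ge 1-q$ | $\Theta(\Lambda(\tau)^2)$, see (5) |

The first row is the generic case [1]. The lower bounds hold for every rule for the step length and centering parameter, within the limits given in Section 2.2. They concern worst-case errors, not the errors of a particular linear solver.

Other forms of inexactness, where the error is scaled or moved into the complementarity equation, are analyzed in [8, 11]. The exponent $1/2$ for nondegenerate problems is suggested by the conditioning results of [2]. The geometry of near-optimal sets is studied in [6], and in [16] their diameters serve as condition numbers for a first-order method. We know of no earlier necessary and sufficient condition on the order of the tolerance, and of no lower bound valid for each problem. The main new step is Lemma 3.3.

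## 1 Optimization problem

Let $\mathcal X$ be a Euclidean space of dimension $m$, and let $A:\mathcal X\to\mathbb S^n$ be linear with adjoint $A^*$. Matrices carry the trace inner product and the Frobenius norm. The primal and dual problems are

$$
\min\{\langle c,x\rangle : A(x)+M_0=S,\ S\succeq0\},\qquad
\max\{-\langle M_0,Z\rangle : A^*(Z)=c,\ Z\succeq0\}. \tag{1}
$$

**Assumption 1.1** $A$ is injective, $0<m<n(n+1)/2$, and $c\neq0$.

**Assumption 1.2** Both problems in (1) are strictly feasible.

Both assumptions are in force throughout, except that the second is dropped in Section 3.6. We write $X\lesssim Y$ if $X\le CY$, with $C$ depending only on the data and the parameters of the algorithm. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

### 1.1 Optimality conditions

For $z=(x,S,Z)$ let $\nu=\langle S,Z\rangle/n$ and

$$
F(z)=(F_p(z),F_d(z))=(A(x)+M_0-S,\ A^*(Z)-c).
$$

For $f=(f_p,f_d)$, *problem $f$* is (1) with the data $M_0-f_p$ and $c+f_d$. A point with $S,Z\succeq0$ is feasible for problem $f$ exactly when $F(z)=f$, and its duality gap is then $n\nu$.

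A primal and dual strictly feasible problem has nonempty compact optimal sets and no duality gap. For every $\mu>0$ it has a *central point*, that is, a feasible point with $ZS=\mu I$ [4].

### 1.2 Near-optimal sets

Let $\mathcal P_f(\mu)$ and $\mathcal D_f(\mu)$ be the sets of feasible $x$ and feasible $Z$ whose objective values in problem $f$ are within $\mu$ of the optimum. Their diameters are $d^x_f(\mu)$ and $d^Z_f(\mu)$. For $g=(g_p,g_d)$ define the width

$$
w_f(g,\mu)=\max_{Z,Z'\in\mathcal D_f(\mu)}\langle g_p,Z-Z'\rangle+\max_{x,x'\in\mathcal P_f(\mu)}\langle g_d,x-x'\rangle .
$$

This is a seminorm in $g$. Contracting the sets towards an optimal point gives

$$
w_f(g,\mu)\le w_f(g,K\mu)\le K\,w_f(g,\mu),\qquad K\ge1. \tag{2}
$$

**Lemma 1.3** For small $f$, problem $f$ is strictly feasible, and its feasible points with gap at most one are bounded uniformly in $f$. If $f$ and the gap tend to zero, all limit points of such points solve (1).

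**Proof** Let $(\bar x,\bar S,\bar Z)$ be strictly feasible for (1). Put $S_f=\bar S-f_p$ and $Z_f=\bar Z+A((A^*A)^{-1}f_d)$. For small $f$ these are uniformly positive definite and feasible for problem $f$. Any other feasible point has $\langle S-S_f,Z-Z_f\rangle=0$, so

$$
\langle S,Z_f\rangle+\langle S_f,Z\rangle=\langle S,Z\rangle+\langle S_f,Z_f\rangle .
$$

This bounds $S$ and $Z$, and hence $x$. A limit point is feasible for (1) with zero gap. ∎

A positive semialgebraic function of $\mu>0$ is, near zero, within constant factors of a rational power of $\mu$ [5]. Therefore

$$
d_0^x(\mu)\asymp\mu^{q_x},\qquad d_0^Z(\mu)\asymp\mu^{q_Z},\qquad 0<\mu\le1, \tag{3}
$$

with $q_x,q_Z\in[0,1]$ by (2). The exponent $q_x$ vanishes exactly when the primal solution is not unique, and likewise for $q_Z$.

Fix rational numbers $a,b\in(0,1]$. They will be the exponents of the primal and dual tolerances. The perturbations that matter at level $\mu$ are those with

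$$
\|f_p\|\le\mu^a,\qquad\|f_d\|\le\mu^b. \tag{4}
$$

**Definition 1.4** For small $\mu$ let

$$
\Lambda(\mu)=\sup\big\{\mu^{a-1}d_f^Z(\mu)+\mu^{b-1}d_f^x(\mu)\ :\ f\text{ satisfies (4)}\big\}. \tag{5}
$$

This function is finite by Lemma 1.3, positive and semialgebraic. Hence $\Lambda(\mu)\asymp\mu^{-\rho}$ for some rational $\rho$.

## 2 Interior-point method

### 2.1 Inexact search directions

Fix $\eta\in(0,1)$ and $\beta>0$, and define

$$
\mathcal N=\{z: S,Z\succ0,\ \lambda_{\min}(ZS)\ge\eta\nu\},\qquad
\Omega=\{z\in\mathcal N:\|F_p(z)\|\le\beta\nu^a,\ \|F_d(z)\|\le\beta\nu^b\}.
$$

At $z\in\mathcal N$ let $R$ be a Nesterov–Todd scaling matrix [13], so that $R^TSR=R^{-1}ZR^{-T}$. Let $\mathcal H(X)=\operatorname{sym}(R^{-1}XR)$, where $\operatorname{sym}X=(X+X^T)/2$. An inexact direction with error $e=(e_p,e_d)$ solves

$$
\begin{aligned}
A(\Delta x)-\Delta S&=-F_p(z)+e_p,\\
A^*(\Delta Z)&=-F_d(z)+e_d,\\
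\mathcal H(\Delta Z\,S+Z\,\Delta S)&=\sigma\nu I-\mathcal H(ZS).
\end{aligned} \tag{6}
$$

For a fixed $\epsilon\in(0,1)$, the error is called *admissible* if

$$
\|e_p\|\le\epsilon\sigma\beta\nu^a/2,\qquad\|e_d\|\le\epsilon\sigma\beta\nu^b/2 .
$$

For $a=b=1$ these are the tolerance and the set $\Omega_+$ of [9]. The upper bound on $\mathcal H(ZS)$ in [9] follows from the trace and is omitted. The third equation is exact, as it is in the proof in [9]. If $\Delta S$ and $\Delta Z$ are eliminated and the equation for $\Delta x$ is solved iteratively, then $e_p=0$ and $e_d$ is the residual of that solver.

### 2.2 Algorithm

Choose $\kappa,\chi\in(0,1)$, $0<\sigma_{\min}\le\sigma_{\max}<1/2$ and $z_0\in\Omega$. For $j=0,1,\dots$ do the following.

1. Pick $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and compute $R$.
2. Compute $\Delta z_j$ from (6) with some admissible error $e_j$.
3. Let $\alpha_j$ be the largest of $1,\chi,\chi^2,\dots$ for which $z_{j+1}=z_j+\alpha_j\Delta z_j$ lies in $\Omega$ and $\nu_{j+1}\le(1-\alpha_j\kappa(1-\sigma))\nu_j$.

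In the lower bounds we allow any *step rule*. This means any way of picking $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and then $\alpha_j\in(0,1]$ such that $z_{j+1}\in\Omega$ and $\nu_{j+1}\le\nu_j$. Since $F$ is affine,

$$
F(z_{j+1})=(1-\alpha_j)F(z_j)+\alpha_je_j. \tag{7}
$$

### 2.3 A local seminorm for residuals

At $z\in\mathcal N$ write $\widetilde U=R^TUR/\sqrt\nu$ and $\widehat Y=R^{-1}YR^{-T}/\sqrt\nu$. Then $\langle\widetilde U,\widehat Y\rangle=\langle U,Y\rangle/\nu$. The matrix $V=\widetilde S=\widehat Z$ satisfies $V\succeq\sqrt\eta\,I$ and $\|V\|^2=n$. Consequently

$$
\|\widetilde U\|\le k\sqrt\eta\ \Rightarrow\ -kS\preceq U\preceq kS,\qquad
\|\widehat Y\|\le k\sqrt\eta\ \Rightarrow\ -kZ\preceq Y\preceq kZ. \tag{8}
$$

The scaled length of the shortest move that changes the residual by $g$ is $|g|_z$, where

$$
|g|_z^2=\min\{\|\widetilde U\|^2+\|\widehat Y\|^2: A(h)-U=g_p,\ A^*(Y)=g_d\}.
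$$

The subspaces $L=\{\widetilde{A(h)}:h\in\mathcal X\}$ and $\{\widehat Y:A^*(Y)=0\}$ are orthogonal complements. Hence $|g|_z^2=|(g_p,0)|_z^2+|(0,g_d)|_z^2$, and

$$
\begin{aligned}
\nu\,|(g_p,0)|_z&=\max\{\langle g_p,Y\rangle:A^*(Y)=0,\ \|\widehat Y\|\le1\},\\
\nu\,|(0,g_d)|_z&=\max\{\langle g_d,h\rangle:\|\widetilde{A(h)}\|\le1\}.
\end{aligned} \tag{9}
$$

Write $z'\sim_Kz$ if $K^{-1}S\preceq S'\preceq KS$ and $K^{-1}Z\preceq Z'\preceq KZ$. By (8),

$$
|g|_z\le\sqrt\eta/2\quad\Rightarrow\quad F(z')=F(z)+g\ \text{ for some }z'\sim_2z. \tag{10}
$$

## 3 Convergence rate

From here on $\nu_0$ is a fixed, sufficiently small number that depends on the data and the parameters. Let $N(\tau)$ be the supremum of the number of iterates with $\nu_j\ge\tau$. The supremum is taken over all starting points in $\Omega$ with slackness $\nu_0$ and all admissible errors.

### 3.1 Rate of the inexact interior-point method

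Four lemmas are stated first. The following constants are used:

$$
\Gamma=\sqrt{n/\eta},\qquad\theta=\tfrac12\min\{\sigma_{\min}(1-\eta),\,1-\kappa\},\qquad\delta=\epsilon\sigma_{\min}\beta/4,
$$

$$
\omega=\delta/(2\beta),\qquad\zeta=\omega^{(3+1/\omega)/\min(a,b)}.
$$

**Lemma 3.1** Let $z\in\Omega$, let $e$ be admissible, and put $\xi=|e-F(z)|_z$. Then (6) has a unique solution. Write $z^+=z+\alpha\Delta z$.

(a) Step 3 of the algorithm gives $\nu^+\le\Big(1-\dfrac{\kappa\chi\theta}{2(\Gamma+\xi)^2}\Big)\nu$.

(b) If $\alpha\in(0,1]$ and $z^+\in\Omega$, then $\alpha\xi\le2\Gamma$, $S^+\preceq K_0S$ and $Z^+\preceq K_0Z$, where $K_0=1+3\Gamma/\sqrt\eta$. If in addition $\xi\ge2\Gamma$, then $\nu^+\le(1-\alpha^2\xi^2/(2n))\nu$.

**Proof** See Section 3.2.

**Lemma 3.2** Let $z\in\mathcal N$, $z'\sim_Kz$ and $f=F(z')$. Then $|g|_z\asymp w_f(g,\nu)/\nu$ for all $g$, with constants that depend only on $n$, $\eta$ and $K$. If $z'=z$, then $|g|_z\le w_f(g,2n\nu)/(2\sqrt\eta\,\nu)$.

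**Proof** See Section 3.3.

For the next lemma, choose one of the two feasibility equations.

- For the primal equation put $p=a$, $\mathcal E=\mathbb S^n\times\{0\}$ and $v=(A(h_0),0)$, where $\|A(h_0)\|=1$.
- For the dual equation put $p=b$, $\mathcal E=\{0\}\times\mathcal X$ and $v=(0,c+f_d)/\|c+f_d\|$.

In both cases $w_f(v,\mu)\lesssim\mu$ for small $f$. We call $f$ *small at level $\mu$* if $\|f_p\|\le\delta\mu^a/2$ and $\|f_d\|\le\delta\mu^b/2$.

**Lemma 3.3** Let $f$ be small at level $\nu_0$, and let $u\in\mathcal E$ be a unit vector orthogonal to $v$. There are a starting point in $\Omega$ with slackness $\nu_0$ and a way of choosing admissible errors with the following property. For every step rule, and every $\mu\le\nu_0$ such that $f$ is small at level $\zeta\mu$,

$$
\#\{j:\nu_j\ge\zeta\mu\}\ \gtrsim\ \log(\nu_0/\mu)+\big(\mu^{p-1}w_f(u,\mu)\big)^2 .
$$

If $f=0$, errors occur in the chosen equation only.

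**Proof** See Section 3.4.

**Lemma 3.4** Neither $q_x$ nor $q_Z$ lies in $(1/2,1)$. If the solution of (1) is unique and $S^*+Z^*\succ0$, then $\min(q_x,q_Z)=1/2$, and $d_f^x(\mu)+d_f^Z(\mu)\lesssim\sqrt\mu$ for all small $f$ and $\mu$.

**Proof** See Section 3.5.

We can now count iterations.

**Theorem 3.5** Under Assumptions 1.1 and 1.2, and for $\nu_0$ sufficiently small,

$$
N(\tau)\asymp\log(1/\tau)+\Lambda(\tau)^2\qquad\text{as }\tau\to0 .
$$

The lower bound holds for every step rule.

**Proof** *Upper bound.* Fix $K\ge1$ with $K^{\min(a,b)}\ge\beta$. If $z\in\Omega$ and $\nu\le\nu_0$, then $f=F(z)$ satisfies (4) with $\mu=K\nu$. The two components of $e-F(z)$ have norms at most $2\beta\nu^a$ and $2\beta\nu^b$. Lemma 3.2 with $z'=z$ gives

$$
\xi\lesssim\nu^{a-1}d_f^Z(\nu)+\nu^{b-1}d_f^x(\nu)\lesssim\Lambda(K\nu)\asymp\nu^{-\rho}. \tag{11}
$$

By Lemma 3.1(a), reducing $\nu$ from $\mu$ to $\mu/2$ takes $O(1+\mu^{-2\rho})$ iterations. Summing over $\mu=2^{-i}\nu_0\ge\tau$ gives the bound.

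*Lower bound.* Put $\mu=\tau/\zeta$. Lemma 3.3 for the primal equation with $f=0$ gives $N(\tau)\gtrsim\log(1/\tau)$. This settles the case $\rho\le0$.

Let $\rho>0$. Put $\mu'=\tau/K'$, where $K'\ge1$ is fixed with $K'^{-\min(a,b)}\le\delta/2$. Take an $f$ that attains at least half of the supremum $\Lambda(\mu')$. It is small at level $\tau$.

One of the two terms in (5) is then at least $\Lambda(\mu')/4$. Choose the primal equation if it is the first term, and the dual equation otherwise. A diameter is the width in some direction, so there is a unit vector $u'\in\mathcal E$ with

$$
\mu^{p-1}w_f(u',\mu)\gtrsim\Lambda(\mu')\asymp\Lambda(\tau).
$$

The right-hand side tends to infinity, while $\mu^{p-1}w_f(v,\mu)\lesssim\mu^p$. Hence the component of $u'$ orthogonal to $v$ is nonzero, and its normalization $u$ satisfies the same estimate. Lemma 3.3 gives $N(\tau)\gtrsim\Lambda(\tau)^2$. ∎

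Whether convergence is linear depends only on the unperturbed problem.

**Theorem 3.6** Let Assumptions 1.1 and 1.2 hold, and let $\nu_0$ be sufficiently small.

(a) Suppose $a\ge1-q_Z$ and $b\ge1-q_x$. Then there is $\vartheta<1$ such that the algorithm gives $\nu_{j+1}\le\vartheta\nu_j$ whenever $\nu_j\le\nu_0$, for all admissible errors.

(b) Suppose $b<1-q_x$. Then there are a starting point and a way of choosing admissible errors, in the dual equation only, such that every step rule gives
$$
\nu_j\gtrsim j^{-1/(2(1-q_x-b))}\qquad\text{for all }j\ge1 .
$$
If $a<1-q_Z$, the same holds with errors in the primal equation only, and with $1-q_Z-a$ in place of $1-q_x-b$.

**Proof** (a) Let $K\ge1$ and $K\mu\le1$, and let $z$ be the central point of (1) with slackness $K\mu$. If $f$ satisfies (4), then Lemma 3.2 and (3) give

$$
|f|_z\lesssim\mu^a(K\mu)^{q_Z-1}+\mu^b(K\mu)^{q_x-1}\le K^{-a}+K^{-b},
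$$

with a constant independent of $K$. Fix $K$ so large that $|f|_z\le\sqrt\eta/2$. By (10) there is $z'\sim_2z$ with $F(z')=f$.

Applying Lemma 3.2 once with this $z'$ and once with $z$ itself gives $w_f(g,K\mu)\asymp w_0(g,K\mu)$ for all $g$. Therefore

$$
\Lambda(\mu)\asymp\mu^{a+q_Z-1}+\mu^{b+q_x-1}\lesssim1. \tag{12}
$$

The claim follows from (11) and Lemma 3.1(a).

(b) Choose the equation in question and take $f=0$. Let $q<1$ be the corresponding exponent, $q_x$ or $q_Z$. Complete $v$ to an orthonormal basis $v,u_1,\dots,u_k$ of $\mathcal E$. Then

$$
\mu^q\lesssim w_0(v,\mu)+\textstyle\sum_iw_0(u_i,\mu).
$$

The first term is $O(\mu)$ and the others are semialgebraic. So one fixed $u=u_i$ has $w_0(u,\mu)\gtrsim\mu^q$.

For this $u$, Lemma 3.3 gives a single run in which, for every $\mu\le\nu_0$, at least a constant times $\mu^{-2(1-q-p)}$ iterates have $\nu_j\ge\zeta\mu$. Since $\nu_j$ is nonincreasing, the claim follows. ∎

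**Corollary 3.7** Under the assumptions of Theorem 3.5, let $a=b=p$.

(a) If the primal or dual solution is not unique, then $N(\tau)\asymp\log(1/\tau)$ for $p=1$, and $N(\tau)\asymp\tau^{-2(1-p)}$ for $p<1$.

(b) If the solution is unique and strictly complementary, then $N(\tau)\asymp\log(1/\tau)$ for $p\ge1/2$, and $N(\tau)\asymp\tau^{-(1-2p)}$ for $p<1/2$.

**Proof** In (a) the diameters in (5) are bounded by Lemma 1.3, and at $f=0$ one of them is bounded away from zero. Thus $\Lambda(\mu)\asymp\mu^{p-1}$. In (b) Lemma 3.4 gives $\Lambda(\mu)\asymp\mu^{p-1/2}$. Now apply Theorem 3.5. ∎

**Remark 3.8** The tolerance $a=b=1$ of [9] always falls under Theorem 3.6(a). Let $\Delta$ be the sum of the diameters of the two optimal sets. Lemma 1.3 and the last bound of Lemma 3.2 give $\limsup\xi\le\beta\Delta/\sqrt\eta$. Hence

$$
\limsup_{j\to\infty}\frac{\nu_{j+1}}{\nu_j}\le1-\frac{\kappa\chi\theta\eta}{2(\sqrt n+\beta\Delta)^2}.
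$$

If instead both inequalities in Theorem 3.6(a) are strict, then (12) shows that $\xi$ and $|F(z_j)|_{z_j}$ tend to zero. The same bound then holds with $\Delta=0$. Moreover, by (10), one accurate projection turns a late iterate into a strictly feasible point with gap at most $4n\nu_j$.

**Remark 3.9** By Lemma 3.4, each critical exponent is either $0$ or lies in $[1/2,1]$. Values strictly between $1/2$ and $1$ occur. Consider the chain

$$
\min\{x_1: x_{i+1}^2\le x_i,\ i=1,\dots,k\},
$$

written with $2\times2$ blocks. Such chains are familiar from error bounds [15]. Here $q_x=2^{-k}$, so the critical dual exponent is $1-2^{-k}$.

The supremum over $f$ in (5) cannot be omitted. The problem $\min\{x_3:|x_1|\le x_2,\ x_2^2\le x_3\}$ has $q_x=1/2$. With the cost $x_3-\mu^bx_2$, however, its optimal set is a segment of length $\mu^b$. For $a=1$ and $b<1/2$ this gives $\Lambda(\mu)\ge\mu^{2b-1}$, whereas $f=0$ contributes only the order $\mu^{b-1/2}$.

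**Remark 3.10** Any run of the algorithm that has a limit point eventually has $\nu_j\le\nu_0$, so the upper bounds apply to its tail. The argument is that of [9, Theorem 3.3]. A limit point with $\nu>0$ would lie in $\Omega$, and $\xi$ would be bounded near it. By Lemma 3.1(a), $\nu_j$ would then decrease by a fixed factor infinitely often, which is a contradiction.

### 3.2 Proof of Lemma 3.1

Put $D_S=\widetilde{\Delta S}$ and $D_Z=\widehat{\Delta Z}$. The third equation of (6) is equivalent to

$$
D_S+D_Z=G:=\sigma V^{-1}-V,\qquad\text{and}\qquad\|G\|^2\le n(\sigma^2/\eta-2\sigma+1)\le\Gamma^2.
$$

Let $\Pi$ be the orthogonal projection onto $L$. The first two equations prescribe exactly $E_1=(I-\Pi)D_S$ and $E_2=\Pi D_Z$, and $\|E_1\|^2+\|E_2\|^2=\xi^2$. With $E=E_1-E_2$, the unique solution is

$$
D_S=\Pi G+E,\qquad D_Z=(I-\Pi)G-E,\qquad\|E\|=\xi .
$$

It follows that

$$
\|D_S\|,\|D_Z\|\le\Gamma+\xi,\qquad\langle D_S,D_Z\rangle\le\Gamma\xi-\xi^2. \tag{13}
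$$

With $\mathcal H$ taken at $z$,

$$
\begin{aligned}
\mathcal H(Z^+S^+)/\nu&=(1-\alpha)V^2+\alpha\sigma I+\alpha^2\operatorname{sym}(D_ZD_S),\\
\nu^+/\nu&=1-\alpha(1-\sigma)+\alpha^2\langle D_S,D_Z\rangle/n .
\end{aligned} \tag{14}
$$

(a) This is the usual long-step estimate, compare [12]. Let $\alpha(\Gamma+\xi)^2\le\theta$. The last terms in (14) are then at most $\alpha\theta$ in norm. We check the three tests in turn.

- Since $\theta\le(1-\kappa)(1-\sigma)$, the decrease test holds.
- Since $\theta(1+\eta)\le\sigma(1-\eta)$,
$$
\mathcal H(Z^+S^+)\succeq\big((1-\alpha)\eta+\alpha\sigma-\alpha\theta\big)\nu I\succeq\eta\nu^+I\succ0 .
$$
This also holds for all smaller $\alpha$, so the product $Z^+S^+$ stays nonsingular along the step. Hence $S^+,Z^+\succ0$. The real parts of the eigenvalues of a matrix are bounded below by the smallest eigenvalue of its symmetric part. Thus $z^+\in\mathcal N$.
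- Since $\theta\le\sigma/2$, we have $\nu^+\ge y\nu$ with $y=1-\alpha+\alpha\sigma/2\le1$. By (7), $\|F_p(z^+)\|\le y\beta\nu^a\le\beta(y\nu)^a\le\beta(\nu^+)^a$. The same argument applies to $F_d$.

Backtracking therefore returns $\alpha\ge\chi\theta/(\Gamma+\xi)^2$. Together with $1-\sigma\ge1/2$ this proves (a).

(b) If $\xi\ge2\Gamma$, then (13) and (14) give $0<\nu^+/\nu\le1-\alpha^2\xi^2/(2n)$. In particular $\alpha\xi\le\sqrt{2n}\le2\Gamma$. If $\xi<2\Gamma$, the bound $\alpha\xi\le2\Gamma$ is trivial. Thus $\|\alpha D_S\|,\|\alpha D_Z\|\le3\Gamma$, and (8) gives the two matrix inequalities. ∎

### 3.3 Proof of Lemma 3.2

We treat $g=(g_p,0)$. The case $g=(0,g_d)$ is obtained by exchanging the primal and dual variables, and the general case follows by adding the two. Note that $\langle S',Z'\rangle\le K^2n\nu$.

Let $A^*(Y)=0$ and $\|\widehat Y\|\le\sqrt\eta/K$. By (8), $-Z'\preceq Y\preceq Z'$. So $Z'\pm Y$ are feasible for problem $f$. Their gaps against $x'$ are at most $2\langle S',Z'\rangle$, and hence they lie in $\mathcal D_f(2K^2n\nu)$. By (9),

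$$
w_f(g,2K^2n\nu)\ge2(\sqrt\eta/K)\,\nu\,|g|_z .
$$

With (2), this proves both upper bounds on $|g|_z$.

Conversely, let $Z''\in\mathcal D_f(\nu)$. Its gap against $x'$ satisfies $\langle S',Z''\rangle\le\langle S',Z'\rangle+\nu$. Hence

$$
\sqrt\eta\,\|\widehat{Z''}\|\le\langle V,\widehat{Z''}\rangle=\langle S,Z''\rangle/\nu\le K(K^2n+1).
$$

A difference of two such points lies in $\ker A^*$. Now (9) gives $w_f(g,\nu)\le2K(K^2n+1)\,\nu\,|g|_z/\sqrt\eta$. ∎

### 3.4 Proof of Lemma 3.3

The error has two parts. A steady part along $v$ keeps the residual comparable to its bound in $\Omega$, which limits how fast $\nu$ can fall. A part along $u$ keeps changing sign. It makes $\xi$ large without moving the residual far. By Lemma 3.1(b), a long step would then reduce $\nu$ faster than the first part permits.

**The run.** Put $s_0=\delta\nu_0^p$ and $t_0=0$. Let $z_0$ be the central point of problem $f+s_0v$ with slackness $\nu_0$. It lies in $\Omega$.

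Suppose that $F(z_j)=f+s_jv+t_ju$ and that $f$ is small at level $\nu_j$. Use the error

$$
e_j=f+\delta\nu_j^p(v-\varsigma_ju),\qquad\varsigma_j=\begin{cases}1,&t_j\ge0,\\-1,&t_j<0.\end{cases}
$$

It is admissible because $\frac12+\sqrt2\le2$. Once $f$ is no longer small at level $\nu_j$, use $e_j=0$.

Fix $\mu$ as in the lemma, and let $J$ be the first index with $\nu_J<\zeta\mu$. If there is none, there is nothing to prove. For $j<J$, equation (7) gives

$$
s_{j+1}=(1-\alpha_j)s_j+\alpha_j\delta\nu_j^p,\qquad t_{j+1}=(1-\alpha_j)t_j-\alpha_j\varsigma_j\delta\nu_j^p. \tag{15}
$$

**Step 1: the slackness cannot fall fast.** By induction, $|t_j|\le s_j$ and $\delta\nu_j^p\le s_{j+1}\le s_j$. Since $z_{j+1}\in\Omega$,

$$
s_{j+1}=\langle F(z_{j+1})-f,v\rangle\le\beta\nu_{j+1}^p+\delta\nu_j^p/2\le\beta\nu_{j+1}^p+s_{j+1}/2 .
$$

Thus

$$
\delta\nu_j^p\le s_j\le2\beta\nu_j^p\quad(j\le J),\qquad\nu_{j+1}^p\ge\omega\nu_j^p\quad(j<J). \tag{16}
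$$

The last inequality already gives $J\gtrsim\log(\nu_0/\mu)$.

By (15), (16) and the weighted arithmetic-geometric mean inequality,

$$
s_{j+1}\ge(1-\alpha_j+\alpha_j\omega)s_j\ge\omega^{\alpha_j}s_j .
$$

Let $j_0$ be the first index with $\nu_{j_0}\le\mu$. Then $\nu_{j_0}^p\ge\omega\mu^p$, so $j_0<J$. With $T=\sum_{j=j_0}^{J-1}\alpha_j$,

$$
\omega^{3+1/\omega}\mu^p\ge(\zeta\mu)^p>\nu_J^p\ge\frac{\omega^Ts_{j_0}}{2\beta}\ge\omega^{T+2}\mu^p .
$$

Hence $T>1+1/\omega$. Also, $\nu_j\asymp\mu$ for $j_0\le j\le J$.

**Step 2: the sign of $t_j$ changes.** Call step $j$ a *crossing* if $\varsigma_jt_{j+1}\le0$. In any other step $|t_{j+1}|=(1-\alpha_j)|t_j|-\alpha_j\delta\nu_j^p$. Since $(1-\alpha_j)s_j\le s_{j+1}\le2\beta\nu_j^p$, such a step has

$$
\frac{|t_{j+1}|}{s_{j+1}}\le\frac{|t_j|}{s_j}-\omega\alpha_j. \tag{17}
$$

The ratio lies in $[0,1]$, so the lengths of consecutive non-crossing steps sum to at most $1/\omega$. Therefore there is a first crossing $j_1\in[j_0,J)$, and

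$$
\sum_{j=j_1}^{J-1}\alpha_j\ge1. \tag{18}
$$

**Step 3: the direction $v$ is harmless.** Put $W=w_f(u,\mu)/\mu$. We may assume $W>0$. For $j_0\le j<J$ we claim the following.

(i) $s_j|v|_{z_j}\le1+\frac12|t_j|\,|u|_{z_j}$.

(ii) If $z'\sim_Kz_j$ and $F(z')=f+s'v$ with $0\le s'\le s_0$, then $|u|_{z_j}\asymp W$, with constants that also depend on $K$.

For the primal equation, $|v|_{z_j}=0$, which gives (i). Replacing $x'$ by $x'-s'h_0$ changes the residual of $z'$ to $f$.

For the dual equation, let $\gamma=\|c+f_d\|$. Since $c\ne0$ and $\nu_0$ is small, $s_0\le\gamma/(2\sqrt n)$. We have

$$
(0,A^*(Z_j))=(\gamma+s_j)v+t_ju,\qquad|(0,A^*(Z_j))|_{z_j}\le\|V\|=\sqrt n .
$$

So $\gamma|v|_{z_j}\le\sqrt n+|t_j|\,|u|_{z_j}$, which gives (i). Multiplying $Z'$ by $\gamma/(\gamma+s')\in[\frac12,1]$ changes the residual of $z'$ to $f$.

In both cases we obtain a point $z''\sim_{2K}z_j$ with $F(z'')=f$. Now (ii) follows from Lemma 3.2, (2) and $\nu_j\asymp\mu$.

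Let $\xi_j=|e_j-F(z_j)|_{z_j}$. We have

$$
e_j-F(z_j)=-(s_j-\delta\nu_j^p)v-\varsigma_j(\delta\nu_j^p+|t_j|)u .
$$

Together with (i) this gives

$$
\xi_j\ge\tfrac12(\delta\nu_j^p+|t_j|)\,|u|_{z_j}-1. \tag{19}
$$

**Step 4: after the first crossing, $t_j$ stays small.** Let $j\in[j_1,J)$ be a crossing. By Lemma 3.1(b), $S_{j+1}\preceq K_0S_j$ and $Z_{j+1}\preceq K_0Z_j$. In the other direction, (16) gives

$$
S_{j+1}\succeq\eta\nu_{j+1}Z_{j+1}^{-1}\succeq\frac{\eta\nu_{j+1}}{K_0}Z_j^{-1}\succeq\frac{\eta\,\omega^{1/p}}{nK_0}S_j ,
$$

and the same bound holds for $Z_{j+1}$. So every point $z'$ of the segment $[z_j,z_{j+1}]$ satisfies $z'\sim_Kz_j$, with a constant $K$.

At some point of this segment the coefficient of $u$ in the residual vanishes. By (ii), $|u|_{z_j}\asymp W$. Using (15), (19) and Lemma 3.1(b),

$$
|t_{j+1}|\le|t_{j+1}-t_j|=\alpha_j(\delta\nu_j^p+|t_j|)\le\frac{2\alpha_j(\xi_j+1)}{|u|_{z_j}}\lesssim\frac1W .
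$$

Since the step is a crossing, the same bound holds for $|t_j|$. All other steps decrease $|t_j|$. Hence $|t_j|\lesssim1/W$ for $j_1\le j<J$.

**Step 5: counting the steps.** We claim that $|u|_{z_j}\gtrsim W$ for $j_1\le j<J$. If $|t_j|\,|u|_{z_j}>\sqrt\eta/2$, this follows from Step 4. Otherwise (10) with $g=-t_ju$ gives a point $z'\sim_2z_j$ with residual $f+s_jv$, and (ii) applies.

Put $\ell=\mu^pW=\mu^{p-1}w_f(u,\mu)$. If $\ell$ is below a suitable constant, then $J\ge1\gtrsim\ell^2$. Otherwise (19) shows that $\xi_j\ge2\Gamma$ and $\xi_j\gtrsim\ell$ for $j_1\le j<J$. Lemma 3.1(b) then gives

$$
\ell^2\sum_{j=j_1}^{J-1}\alpha_j^2\ \lesssim\ \sum_{j=j_1}^{J-1}\alpha_j^2\xi_j^2\ \le\ 2n\log\frac{\nu_{j_1}}{\nu_J}\ \lesssim\ 1 .
$$

By (18) and the Cauchy–Schwarz inequality, $1\le J\sum_{j=j_1}^{J-1}\alpha_j^2\lesssim J/\ell^2$. ∎

### 3.5 Proof of Lemma 3.4

**The gap in the exponents.** Let $x^*$ be optimal, with slack $S^*$, and let $P$ be the projector onto $\ker S^*$. The closed cone $\mathcal T=\{h:PA(h)P\succeq0\}$ contains $x-x^*$ for every feasible $x$. If $\langle c,h\rangle>0$ on $\mathcal T\setminus\{0\}$, then $\|x-x^*\|\lesssim\langle c,x-x^*\rangle$, and $q_x=1$.

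Otherwise take $h\in\mathcal T\setminus\{0\}$ with $\langle c,h\rangle\le0$, and a strictly feasible $\bar x$ with slack $\bar S$. The point $x^*+sh+Ks^2(\bar x-x^*)$ has slack

$$
(1-Ks^2)S^*+sA(h)+Ks^2\bar S. \tag{20}
$$

Split $y\in\mathbb R^n$ as $y_1+y_2$ with $y_2=Py$. For some $\gamma>0$,

$$
y^TS^*y\ge\gamma\|y_1\|^2,\qquad y^T\bar Sy\ge\gamma\|y_2\|^2,\qquad y^TA(h)y\ge-\gamma^{-1}(\|y_1\|^2+\|y_1\|\|y_2\|).
$$

For small $s>0$, the quadratic form of (20) is therefore at least

$$
\tfrac\gamma4\|y_1\|^2-\tfrac s\gamma\|y_1\|\|y_2\|+K\gamma s^2\|y_2\|^2 .
$$

This is nonnegative if $K=\gamma^{-4}$. So the point is feasible and $O(s^2)$-optimal, and its distance from $x^*$ is of order $s$. Hence $q_x\le1/2$. The same argument applies to $Z$, with directions in $\ker A^*$.

**A unique, strictly complementary solution.** Let $r=\operatorname{rank}S^*$. Then $r<n$, because $c\ne0$. Also $r>0$, because otherwise $Z^*\succ0$ could be moved along $\ker A^*\ne\{0\}$ without losing optimality.

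If $PA(h)P=0$, then $h\in\mathcal T$ and $\langle c,h\rangle=\langle Z^*,A(h)\rangle=0$. By the argument above, $q_x=1$ therefore forces $h\mapsto PA(h)P$ to be injective. This gives $m\le\binom{n-r+1}2$. Similarly, $q_Z=1$ forces $\binom{n+1}2-m\le\binom{r+1}2$. The two inequalities are incompatible, since

$$
\binom{n+1}2=\binom{n-r+1}2+\binom{r+1}2+r(n-r).
$$

Thus $\min(q_x,q_Z)\le1/2$.

It remains to prove the uniform bound, which also gives $q_x,q_Z\ge1/2$. Let $z$ be the central point of problem $f$ with slackness $\mu$. By Lemma 1.3, it tends to the solution as $(f,\mu)\to0$.

Let $Q$ be the spectral projector of $S$ for its $r$ largest eigenvalues. Then $Q\to I-P$. Since $Z=\mu S^{-1}$, we have $\|Z^{1/2}Q\|\lesssim\sqrt\mu$. At a central point $\|\widehat Y\|=\|Z^{-1/2}YZ^{-1/2}\|$. So $\|\widehat Y\|\le1$ implies $\|YQ\|\lesssim\sqrt\mu$.

The map $Y\mapsto Y(I-P)$ is injective on $\ker A^*$. Indeed, for $Y$ in its kernel, $Z^*+sY$ is optimal for small $s$. Hence $\|Y\|\lesssim\|YQ\|$ on $\ker A^*$ when $f$ and $\mu$ are small.

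Now (9) and Lemma 3.2 give $w_f((g_p,0),\mu)\lesssim\|g_p\|\sqrt\mu$, that is, $d_f^Z(\mu)\lesssim\sqrt\mu$. The proof for $d_f^x$ is the same, with $S$ and $A(h)$ in place of $Z$ and $Y$. ∎

### 3.6 Problems without strictly feasible points

The existence of limit points is left open in [9]. Under Assumption 1.2, runs with $\nu_j\le\nu_0$ are bounded by Lemma 1.3, so they have limit points. Without that assumption, no choice of $a,b\in(0,1]$ guarantees one.

**Proposition 3.11** Let Assumption 1.1 hold, and suppose that one of the problems in (1) is not strictly feasible. For every starting point in $\Omega$ and every step rule, there are admissible errors for which $\inf_j\nu_j>0$. For the algorithm of Section 2.2, such a run has no limit point.

**Proof** By separation, one of two cases occurs.

- There is a unit $Y\succeq0$ with $A^*(Y)=0$ and $\langle M_0,Y\rangle\le0$. Put $p=a$, $u=(Y,0)$ and $v=(A(h_0),0)$.
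- There is a unit $h$ with $A(h)\succeq0$ and $\langle c,h\rangle\le0$. Put $p=b$, $u=(0,-h)$ and $v=(0,c)/\|c\|$.

In both cases $t_j=\langle F(z_j),u\rangle$ is negative, because $S_j,Z_j\succ0$. If $\langle c,h\rangle<0$ in the second case, then $\beta\nu_j^b\ge|t_j|\ge|\langle c,h\rangle|$, and we are done. So we may assume $u\perp v$.

Let $s_j=\langle F(z_j),v\rangle$, and choose the sign of $v$ so that $s_0\ge0$. Use the errors $e_j=\delta\nu_j^p(u+v)$. Then (15) holds with $\varsigma_j=-1$, and no step is a crossing. For $j\ge1$ we have $0<s_j\le\beta\nu_j^p$.

As in Section 3.4, it follows that (17) holds and that $s_{j+1}\ge\omega^{\alpha_j}s_j$. The first fact gives $\sum_j\alpha_j<\infty$. The second then shows that $s_j$, and hence $\nu_j$, is bounded away from zero.

The last statement follows from Remark 3.10, whose argument does not use Assumption 1.2. ∎

## References

[1] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Program.* 77:111–128, 1997.

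[2] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.* 8:746–768, 1998.

[3] S. Bellavia and S. Pieraccini. Convergence analysis of an inexact infeasible interior point method for semidefinite programming. *Comput. Optim. Appl.* 29:289–313, 2004.

[4] E. de Klerk. *Aspects of Semidefinite Programming.* Kluwer, 2002.

[5] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84:497–540, 1996.

[6] R. M. Freund. On the primal-dual geometry of level sets in linear and conic optimization. *SIAM J. Optim.* 13:1004–1013, 2003.

[7] R. W. Freund, F. Jarre and S. Mizuno. Convergence of a class of inexact interior-point algorithms for linear programs. *Math. Oper. Res.* 24:50–71, 1999.

[8] J. Gondzio. Convergence analysis of an inexact feasible interior point method for convex quadratic programming. *SIAM J. Optim.* 23:1510–1527, 2013.

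[9] J. Harju and A. Hansson. An inexact interior-point method for semi-definite programming, a description and convergence proof. Report LiTH-ISY-R-2819, Linköpings universitet, 2007.

[10] F. Kelbel, S. Dolgov, D. Kalise and A. Russo. An inexact tensor-train primal-dual interior-point method for semidefinite programs. arXiv:2509.11890, 2025.

[11] R. D. C. Monteiro and J. W. O'Neal. Convergence analysis of a long-step primal-dual infeasible interior-point LP algorithm based on iterative linear solvers. Technical report, Georgia Institute of Technology, 2003.

[12] R. D. C. Monteiro and Y. Zhang. A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. *Math. Program.* 81:281–299, 1998.

[13] Yu. Nesterov and M. J. Todd. Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.* 8:324–364, 1998.

[14] S. Pougkakiotis and J. Gondzio. An interior point-proximal method of multipliers for positive semi-definite programming. arXiv:2010.14285, 2020.

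[15] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10:1228–1248, 2000.

[16] Z. Xiong and R. M. Freund. The role of level-set geometry on the performance of PDHG for conic linear optimization. arXiv:2406.01942, 2024.

[17] G. Zhou and K.-C. Toh. Polynomiality of an inexact infeasible interior point algorithm for semidefinite programming. *Math. Program.* 99:261–282, 2004.
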